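# A Complexity Dichotomy for Hierarchical Task Network Planning over Fixed STRIPS Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Task Network planning can be intractable, and even undecidable, over a state space of constant size. We determine exactly which state spaces are responsible. Fix a finite set of STRIPS actions (without conditional effects), an initial state and a goal, and let the task network and the decomposition methods be the input. Call this system *tame* if no plan reaching the goal contains a closed walk of states on which a proposition is both deleted and required.

For every tame system, we decide plan existence in polynomial time on all hierarchies, including recursive and partially ordered ones. For every other system, we prove that the problem is NP-complete on primitive networks, NEXPTIME-complete on acyclic hierarchies, EXPSPACE-complete on tail-recursive hierarchies, and undecidable in general. Hence the tame systems form the largest class of STRIPS systems over which plan existence with unrestricted hierarchies is decidable. Finally, we show that the exponent of our algorithm, which is linear in the number of states, is asymptotically optimal under the Exponential Time Hypothesis.

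## 1 Introduction

Planning with *Hierarchical Task Networks (HTNs)* combines two descriptions of behavior. Actions specify what can be done in a state, and decomposition methods specify what has to be done. A compound task, such as serving a meal, is replaced by a partially ordered set of subtasks, and these are refined in turn until only actions remain. **Plan Existence** asks whether the methods and the order of execution can be chosen so that the resulting plan is valid.

This problem is undecidable [Erol et al., 1996], and most known remedies restrict the hierarchy. It becomes EXPSPACE-complete for tail-recursive hierarchies, NEXPTIME-complete for acyclic ones [Alford et al., 2015], and NP-complete for primitive networks, which have no compound tasks.

Brand, Ganian, Mc Inerney and Wietheger [2025] searched for structural conditions that yield polynomial time. They assume a state space of constant size and show that this alone does not suffice: for one specific set of five actions, the problem is NP-hard on collections of chains. Their polynomial-time algorithm therefore also bounds the generalized partial order width of the network, the number of compound tasks, the size of the methods and the depth of decomposition.

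In those algorithms, the state space matters only through its size. This leaves a basic question open: *which* sets of actions make HTN planning hard, and how hard do they make it? One might expect many intermediate cases, since simple actions give concurrent tasks only weak means of communication. We show that there are just two.

**Our Contributions.** An *action system* consists of STRIPS actions, an initial state and a possibly empty goal. Consider the transition graph on the states visited by valid plans. The system is *wild* if some closed walk in this graph contains an action that deletes a proposition and an action that requires it. Otherwise it is *tame*. Our main result (Theorem 9) is the classification in Table 1.

| Hierarchy | Any fixed tame system | Any fixed wild system | Actions in the input (known) |
|---|---|---|---|
| primitive | P | NP-complete | NP-complete |
| acyclic | P | NEXPTIME-complete | NEXPTIME-complete |
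| tail-recursive | P | EXPSPACE-complete | EXPSPACE-complete |
| arbitrary | P | undecidable | undecidable |

*Table 1: The complexity of Plan Existence. The tame column is Theorem 5. The lower bounds in the wild column are Theorems 2, 7 and 8.*

For a tame system with $k$ reachable states, our algorithm solves an instance $\mathcal I$ in time $|\mathcal I|^{O(k)}$, with no assumption on the network or the methods. In contrast, a single wild system is already as hard, in each row, as all propositional STRIPS actions taken together. The smallest example has one proposition and two actions: one adds the proposition, and the other requires and deletes it. For every wild system, undecidability holds already for networks that consist of two chains.

The main difficulty in the lower bounds is that we cannot design the actions. They may have arbitrary side effects, and we cannot add locks to make a sequence of actions atomic. We overcome this by selecting an *extremal* cycle of the state space. This shows that every wild system behaves, up to a small additive error, either like a conserved supply of tokens or like a global clock (Lemma 1). Either behavior can force any number of concurrent chains to synchronize exactly (Lemma 6).

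We also show that the linear dependence of the exponent on $k$ is necessary under the Exponential Time Hypothesis (Theorem 11), and derive consequences for State Reachability and Action Executability (Corollary 10).

**Related Work.** Recent decidability results for HTNs restrict the position of compound tasks [Dekker and Behnke, 2024; Tang and Bercher, 2026], the ordering constraints [Lauer et al., 2026], or the amount of interleaving [Balasubramanian, 2026]. The closest result that restricts the actions is the NP-completeness of delete-free HTN planning [Alford et al., 2014]. Delete-free systems are tame. Undecidability was known for particular fixed systems, including that of Erol et al. [1996] and, in program verification, two pushdown processes sharing one Boolean variable [Atig et al., 2014].

For primitive networks, restrictions on actions were studied by Nebel and Bäckström [1994] and Tan and Gruninger [2014]. The closest work is by Amarilli and Paperman [2018], who ask whether a labeled partial order has a linearization in a fixed regular language. They prove tractability for unions of *monomials*, which Lemma 4 extends to hierarchies. They prove NP-hardness for several languages, including $(ab)^*$ and, by counting letters, $(ab+b)^*$. The latter is essentially the primitive case of our two-action example. They also obtain a dichotomy for counter-free automata in a different model, where vertices carry uninterruptible words and several runs can be constrained at once. Neither feature is available to our reductions.

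## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $|x|_a$ for the number of occurrences of a letter $a$ in a word $x$. A *factor* is a contiguous subsequence. An *interleaving* of several words merges them while preserving the order within each. A *moment* of a word is a position between two letters or at either end.

**Hierarchical Task Networks.** We use the formalism of Brand et al. [2025], separating the actions from the hierarchy. An *action system* is a tuple $\Sigma=(F,A,\delta,s_0,s_g)$, where $F$ and $A$ are finite sets of propositions and actions, and $s_0,s_g\subseteq F$. The map $\delta$ gives each action $a$ three sets $\mathrm{prec}(a),\mathrm{del}(a),\mathrm{add}(a)\subseteq F$. The action is executable in a state $s\supseteq\mathrm{prec}(a)$, and leads to $s\cdot a=(s\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$. Without loss of generality, $\mathrm{del}(a)\cap\mathrm{add}(a)=\emptyset$. We say that $a$ *affects* the propositions in these two sets. A plan $x\in A^*$ is *valid* if it is executable in $s_0$ and $s_0\cdot x\supseteq s_g$.

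Let $\mathcal C$ be a set of compound task names. A *task network* $(T,\prec^+,\alpha)$ is a finite set with a strict partial order and a labeling $\alpha\colon T\to A\cup\mathcal C$. It is *primitive* if all labels are actions. Each linearization of a primitive network spells a plan. A *method* pairs a name $c\in\mathcal C$ with a task network. Decomposing a task labeled $c$ replaces it by a fresh copy of that network, whose tasks inherit its order relations.

> **Plan Existence**
>
> **Input:** An action system $\Sigma$, a finite set $M$ of methods, and a task network $tn$.
>
> **Question:** Does $tn$ decompose into a primitive network with a linearization that spells a valid plan?

We write Plan Existence$(\Sigma)$ when $\Sigma$ is fixed. The formulation of Brand et al. is the case $s_g=\emptyset$.

A hierarchy is *acyclic* if the names can be ranked so that all tasks in a method for $c$ have smaller rank than $c$. It is *tail-recursive* if this holds with one exception: a task ordered after all other tasks of its method may have the same rank as $c$. Plan Existence is in NEXPTIME for acyclic and in EXPSPACE for tail-recursive hierarchies [Alford et al., 2015], where a goal can be checked by one final action. For primitive networks it is clearly in NP.

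Throughout, $k$ is the number of states reachable from $s_0$. We let $\mathcal G$ be the directed multigraph on the states visited by valid plans, with an arc labeled $a$ from $s$ to $s\cdot a$ whenever $a$ is executable in $s$ and both states are vertices. Any executable plan leading from one vertex of $\mathcal G$ to another stays in $\mathcal G$. We identify walks with their plans when the starting state is clear.

## 3 Primitive Task Networks

This section describes the valid plans of tame and of wild systems. The two descriptions settle the primitive case and underlie all later results.

**The State Space.** The dividing line is the following.

**Definition 1.** An action system is *wild* if some closed walk in $\mathcal G$ contains actions $d$ and $r$, possibly equal, with $\mathrm{del}(d)\cap\mathrm{prec}(r)\neq\emptyset$. Otherwise it is *tame*.

Two actions lie on a common closed walk exactly when they label arcs inside the same strongly connected component. So tameness can be tested in time polynomial in $k$ and the size of $\Sigma$.

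Examples of tame systems are those in which each precondition is never deleted or never added, and those with an acyclic state space. A tame system may also switch propositions on and off freely during one phase and then, after an irreversible step, use their values as preconditions.

**Tokens and Clocks.** Call a word *near-valid* if it is obtained from a valid plan by deleting at most $2k$ actions. The weight of a word is the sum of the weights of its letters. We set $\varepsilon=1/4$.

**Lemma 1.** *For every wild system there are a state $s$ of $\mathcal G$, plans $v$ and $z$, and weights $\mu\colon A\to\mathbb Q$ with $\mu(v)=1$, such that one of the following two cases holds.*

*Token case:*

- *(T1) $\mu(z)=-1$. All actions in $v$ have positive weight, and all actions in $z$ have negative weight.*
- *(T2) Some interleaving of $v$ and $z$ is a closed walk at $s$.*
- *(T3) Every factor of a near-valid word has weight at least $-\varepsilon$.*

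*Clock case:*

- *(C1) $\mu(z)=0$, and no action has negative weight.*
- *(C2) For every $n\ge0$, some interleaving of $v$ and $n$ copies of $z$ is a closed walk at $s$.*
- *(C3) If a factor of a near-valid word contains a concatenation of $n$ words from $\{v,z\}$ as a subsequence, then its weight is at least $n-\varepsilon$.*

*Proof.* It suffices to prove the lemma with $4k$ in place of $\varepsilon$. We can then replace $v,z,\mu$ by $v^{16k},z^{16k},\mu/(16k)$.

A walk in a graph with $n$ vertices splits into simple cycles and a path with fewer than $n$ arcs. So if all arc costs are at least $-1$ and no simple cycle has negative cost, then every walk costs at least $-n$. We use this fact in both cases.

*Case 1: some action $d$ on a closed walk of $\mathcal G$ deletes one of its own preconditions.* Among the simple cycles containing $d$, choose a cycle $u$ minimizing $\ell/m$, where $m=|u|_d$ and $\ell=|u|-m$. Let $s$ be its starting state. Since $dd$ is never executable, $\ell>0$.

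Set $\mu(d)=-1/m$, and $\mu(a)=1/\ell$ for $a\ne d$. Let $z=d^m$, and let $v$ be $u$ with all occurrences of $d$ removed. Then $\mu(v)=1$, and (T1) and (T2) hold. By the choice of $u$, no simple cycle has negative weight, so every walk in $\mathcal G$ has weight at least $-k$. Deleting $2k$ actions lowers the weight by at most $2k$, which gives (T3).

*Case 2: there is no such action.* Take $d$ and $r$ from Definition 1, and let $p\in\mathrm{del}(d)\cap\mathrm{prec}(r)$. Then $d\neq r$. Form a graph $\mathcal G'$ by adding one bit to the states of $\mathcal G$. The action $d$ sets the bit to $1$, the action $r$ sets it to $0$, and all other actions preserve it. *Mark* the $r$-arcs that leave a vertex with bit $1$.

Rotate the closed walk of Definition 1 so that it ends with $r$. It then lifts to a closed walk in $\mathcal G'$ with a marked arc, so some simple cycle of $\mathcal G'$ has a marked arc. Among these cycles, choose $v$ minimizing $\ell/m$, where $m$ counts its marked arcs and $\ell$ counts its actions other than $d$ and $r$. This cycle contains both $d$ and $r$. It therefore also contains an action that makes $p$ true when it was false, and that action is neither $d$ nor $r$. Hence $\ell>0$.

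Rotate $v$ so that it ends with a marked arc, and let $(s,0)$ be its starting vertex. Then $z=(dr)^m$ is a subsequence of $v$. Set $\mu(d)=\mu(r)=0$, and $\mu(a)=1/\ell$ otherwise. This gives $\mu(v)=1$ and (C1).

Neither $d$ nor $r$ deletes one of its own preconditions. So repeating either action immediately after it has been executed is allowed and leaves the state unchanged. Repeating each letter of the subsequence $z$ of $v$ another $n$ times proves (C2).

For (C3), give marked arcs the cost $-1/m$ and every other arc the weight of its action. By the choice of $v$, no simple cycle has negative cost, so every walk in $\mathcal G'$ costs at least $-2k$. Let $y$ be a factor as in (C3). It arises from a walk $y'$ in $\mathcal G$ by at most $2k$ deletions, and $y'$ contains $(dr)^{mn}$ as a subsequence. Lift $y'$ to $\mathcal G'$. The first $r$ after each $d$ of this subsequence is marked, and these $mn$ arcs occur at distinct positions. Thus $\mu(y')-n\ge-2k$, and so $\mu(y)\ge n-4k$. ∎

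Whenever a wild system is given, we fix $s,v,z,\mu$ as in Lemma 1. We also fix shortest plans $y_0$ from $s_0$ to $s$, and $y_1$ from $s$ to a state containing $s_g$. Both have fewer than $k$ actions. The *framed network* of plans $w_1,\dots,w_n$ consists of $n$ mutually unordered chains spelling $y_0w_1y_1,\ w_2,\dots,w_n$.

**Observation 1.** If some interleaving of $w_1,\dots,w_n$ is a closed walk at $s$, then their framed network is a yes-instance. If their framed network is a yes-instance, then some interleaving of $w_1,\dots,w_n$ is near-valid.

In the clock case, let $h$ be the morphism with $h(1)=v$ and $h(0)=z$. In an interleaving of $h(x_1),\dots,h(x_n)$, the *clock* at a moment is the weight of the prefix ending there. It never decreases, and it ends at $\tau=\sum_i|x_i|_1$.

**Observation 2.**

(a) In the token case, every prefix of a near-valid word of weight $0$ has weight in $[-\varepsilon,\varepsilon]$.

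(b) In the clock case, consider a near-valid interleaving of $h(x_1),\dots,h(x_n)$. Then $|x_i|\le\tau$ for all $i$. If $|x_i|=\tau$, then the clock lies in $[j-\varepsilon,j+\varepsilon]$ whenever chain $i$ has executed exactly the images of its first $j$ letters.

The inequality $|x_i|\le\tau$ follows from (C3) for the whole word, as both sides are integers. The other claims follow by applying (T3) or (C3) to the prefix and to the remaining suffix. Note that the error $\varepsilon$ depends neither on the number of chains nor on their lengths.

**The Intractability of Chains.** Brand et al. [2025] proved the next theorem for one system. It holds for all wild systems.

**Theorem 2.** *For every wild $\Sigma$, Plan Existence$(\Sigma)$ is NP-complete on primitive networks that are collections of chains.*

*Proof Sketch.* In the token case we reduce from Shuffle Product. Letters of the target word become dips in weight, and letters of the other words become peaks. Observation 2(a) pairs each dip with a peak of the same size. In the clock case we reduce from 3-Partition. Copies of $v$ act as jobs, copies of $z$ act as delays, and one long chain leaves time windows that must be filled exactly. The full proof is in the appendix. ∎

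**A Normal Form for Tame Systems.** A *monomial of degree $m$* is a language $B_0^*a_1B_1^*\cdots a_mB_m^*$ with $a_i\in A$ and $B_i\subseteq A$.

For a strongly connected component $Q$ of $\mathcal G$, let $A_Q$ be the set of labels of arcs inside $Q$. A proposition *varies on $Q$* if it is true in some but not all states of $Q$. Let $\mathrm{eff}_Q(a)$ be the set of propositions that vary on $Q$ and are affected by $a$.

Let $\pi=a_1\cdots a_m$ be a valid plan visiting $s_0,\dots,s_m$. For each $i$, let $Q$ be the component of $s_i$, let $j$ be the largest index with $s_j\in Q$, and set
$$B_i=\{b\in A_Q\mid \mathrm{eff}_Q(b)\subseteq \mathrm{eff}_Q(a_{i+1})\cup\dots\cup\mathrm{eff}_Q(a_j)\}.$$
We define $L(\pi)=B_0^*a_1B_1^*\cdots a_mB_m^*$.

**Lemma 3.** *Let $\Sigma$ be tame.*

1. *For every valid plan $\pi$, all plans in $L(\pi)$ are valid.*
2. *Every valid plan $x$ has a set of at most $k-1$ positions such that each subsequence $\pi$ retaining these positions is valid and satisfies $x\in L(\pi)$.*

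*Proof.* Let $Q$ be a component, $s\in Q$ and $y\in A_Q^*$. We first show that $y$ is executable in $s$ and that $s\cdot y\in Q$. Let $u$ be a closed walk at $s$ through all arcs of $Q$. By tameness, no action of $A_Q$ deletes a precondition of an action of $A_Q$. Each such precondition holds somewhere on $u$, and hence still holds at its end, in $s$. So every word over $A_Q$ is executable in $s$. Every proposition affected by $y$ is also affected by $u$, whence $s\cdot yu=s\cdot u=s$. Thus $s\cdot y\in Q$. In particular:

$(\ast)$ The state $s\cdot y$ is determined by $s$ and, for each proposition that varies on $Q$, the last action of $y$ affecting it, if any.

For the first claim, consider a maximal part of $\pi$ inside one component $Q$. A word of $L(\pi)$ inserts actions of $A_Q$ into this part, and none of them is the last to affect a proposition that varies on $Q$. By $(\ast)$, the part remains executable and ends in the same state. So the whole plan remains valid.

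For the second claim, select every position of $x$ at which the component changes. In the part of $x$ inside a component $Q$, also select, for each proposition that varies on $Q$, the last position affecting it. By $(\ast)$, a subsequence $\pi$ retaining these positions enters and leaves each component in the same states as $x$, and ends in the same state. So $\pi$ is valid, and $x\in L(\pi)$ by the definition of the sets $B_i$.

It remains to count. Let $b_1,\dots,b_\ell$ be the actions selected inside $Q$, in order, and let $R_i=\{s\cdot b_{i+1}\cdots b_\ell\mid s\in Q\}$. As $b_i$ maps $Q$ into $Q$, we have $R_{i-1}\subseteq R_i$. The proposition for which $b_i$ was selected is constant on $R_{i-1}$ but not on $R_i$, so the inclusion is strict. Since $R_0\neq\emptyset$ and $R_\ell=Q$, we get $\ell\le|Q|-1$. Summing over the visited components and adding the changes of component gives at most $k-1$ positions. ∎

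Hence the valid plans of a tame system form a finite union of monomials. For primitive networks, tractability now follows from Amarilli and Paperman [2018, Theorem 4.3]. The next section proves it for all hierarchies.

## 4 Hierarchical Task Networks

With recursive methods, a network can have infinitely many decompositions. We show that this is harmless for tame systems and leads to undecidability for all others.

**An Algorithm for Arbitrary Hierarchies.** With respect to a monomial, a decomposed task can be summarized by an interval and a set of positions.

**Lemma 4.** *Given an instance $\mathcal I$ and a monomial $L$ of degree $m$, one can decide in time $|\mathcal I|^{O(m+1)}$ whether the initial network decomposes into a primitive network with a linearization in $L$. This can also be decided nondeterministically in time polynomial in $|\mathcal I|+m$.*

*Proof.* Let $L=B_0^*a_1\cdots a_mB_m^*$. We use *slots* $0,\dots,2m$. Slot $2i$ admits the actions in $B_i$, and slot $2i-1$ admits only $a_i$. A *schedule* of a primitive network assigns to each task $t$ a slot $\sigma(t)$ admitting its action, such that $t\prec^+t'$ implies $\sigma(t)\le\sigma(t')$ and no odd slot is used twice. The network has a linearization in $L$ exactly when it has a schedule using every odd slot.

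Let $c\in A\cup\mathcal C$, let $0\le i\le j\le2m$, and let $J$ be a set of odd slots. The tuple $(c,i,j,J)$ is *realizable* if a single task labeled $c$ decomposes into a primitive network with a schedule that lies within $[i,j]$ and uses exactly the odd slots in $J$. For an action $c$, this can be checked directly. For compound names we use the following rule.

> Derive $(c,i,j,J)$ if there are a method for $c$ with network $(T,\prec^+,\alpha)$ and already derived tuples $(\alpha(t),i_t,j_t,J_t)$, one for each $t\in T$, such that all intervals $[i_t,j_t]$ lie in $[i,j]$, the set $J$ is the disjoint union of the sets $J_t$, and $j_t\le i_{t'}$ whenever $t\prec^+t'$.

We start from the realizable tuples for actions. Every derived tuple is realizable, since the union of the schedules for the subtasks is a schedule.

Conversely, take a decomposition and a schedule realizing $(c,i,j,J)$, and consider the first method used. For each of its tasks $t$, define:

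- $J_t$, the set of odd slots used by primitive descendants of $t$ (a primitive task is its own descendant);
- $i_t$, the maximum of $i$ and all slots used by descendants of tasks $t'\prec^+t$;
- $j_t$, the maximum of $i_t$ and all slots used by descendants of $t$.

The descendants of $t$ are scheduled within $[i_t,j_t]$. By transitivity, $t\prec^+t'$ implies $j_t\le i_{t'}$. Induction on the height of the decomposition tree now shows that every realizable tuple is derived.

To test the rule, we try each method and each of the at most $|\mathcal I|^m$ distributions of $J$ among its tasks. We then process the tasks in topological order. For $t$, consider the derived tuples $(\alpha(t),i_t,j_t,J_t)$ with $[i_t,j_t]\subseteq[i,j]$ and $i_t\ge j_{t'}$ for all $t'\prec^+t$, and choose one with minimum $j_t$. By induction, each chosen $j_t$ is at most its value in any feasible choice. So this greedy procedure succeeds whenever the rule applies.

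There are at most $|\mathcal I|(2m+1)^2\,2^m$ tuples, so we can apply the rule exhaustively in the claimed time. We add a name $c_0$ whose only method is the initial network, and accept if $(c_0,0,2m,\{1,3,\dots,2m-1\})$ is derived.

For the last statement, consider the tuples that the induction above attaches to the nodes of one decomposition tree. Their sets $J$ are pairwise disjoint or nested, so at most $2m+1$ distinct sets occur. Hence there is a derivation with $O(|\mathcal I|(2m+1)^3)$ distinct tuples, which we can guess and verify. ∎

**Theorem 5.** *On instances with a tame action system, which may be part of the input, Plan Existence can be solved in time $|\mathcal I|^{O(k)}$. On these instances it is also in NEXPTIME.*

*Proof.* By Lemma 3, the set of valid plans is the union of $L(\pi)$ over all valid plans $\pi$ of length less than $k$. We construct $\mathcal G$, enumerate these plans, and apply Lemma 4 to each $L(\pi)$. For the second claim, we guess $\pi$, use the nondeterministic algorithm, and note that $k\le2^{|F|}$. ∎

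In a delete-free system, all components are single states and a plan changes component at most $|F|$ times. The same argument then recovers the NP upper bound of Alford et al. [2014].

**Synchronization in Wild Systems.** We now turn the approximate bounds of Lemma 1 into exact communication. Let $N\ge2$. A binary word $x$ is *$N$-balanced* if $|x|=N|x|_1$. Binary words are *complementary* if they have the same length and, at each position, exactly one of them has a $1$.

In the clock case, let $h_N=h$. In the token case, let $h_N$ be the morphism with
$$h_N(0)=z^{N}\,v^{N+1}\,z^{N+1}\,v^{N},\qquad h_N(1)=v^{N^2-N}\,z^{N^2-1}\,v^{N^2-1}\,z^{N^2-N}.$$

**Lemma 6.** *Let $\Sigma$ be wild, and let $x_1,\dots,x_N$ be $N$-balanced. The framed network of $h_N(x_1),\dots,h_N(x_N)$ is a yes-instance if and only if $x_1,\dots,x_N$ are complementary.*

*Proof.* Suppose the words are complementary. We treat one position at a time. By Observation 1, it suffices to interleave $h_N(1)$ and $N-1$ copies of $h_N(0)$ into a closed walk at $s$. In the clock case this is (C2). In the token case, $h_N(1)$ arises from $h_N(0)$ by replacing each block $z$ by $v^{N-1}$ and each block $v$ by $z^{N-1}$. So the copies of $h_N(0)$ can take turns, each interleaving its next block with the next block of $h_N(1)$ as in (T2).

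For the converse, Observation 1 gives a near-valid interleaving of the words $h_N(x_i)$. Let $\tau=\sum_i|x_i|_1$. Since the words are balanced,
$$\sum_{i}|x_i|=N\tau.\tag{1}$$

*Clock case.* By Observation 2(b) and (1), every $x_i$ has length $\tau$. Therefore each chain executes the image of its $j$-th letter while the clock is in $[j-1-\varepsilon,\,j+\varepsilon]$.

For $n\in[\tau]$, consider the action after which the clock is first at least $n-\frac12$. It has positive weight, so it belongs to the image of a $1$, say the $j$-th letter of its word. Then $j-1-\varepsilon<n-\frac12\le j+\varepsilon$, which gives $j=n$. So each of the $\tau$ positions carries a $1$. As there are only $\tau$ ones in total, the words are complementary.

*Token case.* Define the *level* of a chain as $N$ plus the weight of its executed prefix. By (T1), the level moves monotonically between the following values:
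$$h_N(0)\colon\ N\to0\to N+1\to0\to N,\qquad h_N(1)\colon\ N\to N^2\to1\to N^2\to N.$$
Levels are nonnegative. By Observation 2(a), their sum is always within $\varepsilon$ of $N^2$.

Fix an occurrence of $1$ in some $x_i$, and let $t_1<t_2<t_3$ be the moments at which it brings chain $i$ to the levels $N^2$, $1$ and $N^2$. We call $[t_1,t_3]$ its *interval*. Chain $i$ has level at least $1$ throughout this interval, so no other chain is at level $N^2$ during it. If two intervals intersect, one contains an endpoint of the other. Hence the intervals of the $\tau$ occurrences of $1$ are pairwise disjoint.

Let $j\neq i$. At $t_1$ and at $t_3$, chain $j$ has level at most $\varepsilon$, so it is not inside a copy of $h_N(1)$. It cannot traverse an entire such copy in between, because it does not reach $N^2$. It therefore stays within copies of $h_N(0)$, at level at most $N+1$.

At $t_2$, the levels of the $N-1$ chains other than $i$ sum to at least
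$$N^2-1-\varepsilon=(N-1)(N+1)-\varepsilon.$$
So each of these levels is at least $N+1-\varepsilon>N$. Thus chain $j$ rises above $N$ and falls again within the interval. This is only possible by passing the peak $N+1$ of a copy of $h_N(0)$.

List the $\tau$ intervals in order of time, and let $x'_j\in\{0,1\}^\tau$ indicate which of them belong to chain $j$. The words $x'_j$ are complementary. Each $1$ of $x'_j$ comes from a $1$ of $x_j$, and each $0$ of $x'_j$ comes from a $0$ of $x_j$ whose peak is passed in the corresponding interval. These letters are distinct and occur in order, so $x'_j$ is a subsequence of $x_j$. By (1), $x'_j=x_j$ for all $j$. ∎

To apply Lemma 6, we read a context-free grammar over $\{0,1\}$ as a hierarchy. Nonterminals become compound names, and productions become totally ordered methods. The letters $0$ and $1$ become compound names that derive exactly $h_N(0)$ and $h_N(1)$. For fixed $\Sigma$, this last step takes $O(\log N)$ acyclic methods, by repeated doubling.

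**Theorem 7.** *For every wild $\Sigma$, Plan Existence$(\Sigma)$ is undecidable, even if all methods are totally ordered and the initial network consists of two chains.*

*Proof.* Like Erol et al. [1996], we start from the undecidable question of whether two context-free grammars over $\{a,b\}$ generate a common word [Bar-Hillel et al., 1961]. Substitute $a\mapsto01$, $b\mapsto10$ in the first grammar, and $a\mapsto10$, $b\mapsto01$ in the second. All generated words are now $2$-balanced. A word of the first grammar and a word of the second are complementary exactly when they encode the same word.

Let $S_1$ and $S_2$ be the start symbols, and let the initial network consist of the chains $y_0S_1y_1$ and $S_2$. The claim follows from Lemma 6 with $N=2$. ∎

**Theorem 8.** *For every wild $\Sigma$, Plan Existence$(\Sigma)$ is NEXPTIME-hard on acyclic hierarchies and EXPSPACE-hard on tail-recursive hierarchies.*

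*Proof Sketch.* We reduce from tiling a square or a corridor of width $N=2^n$. The hierarchy creates $N$ unordered tasks. Each guesses one column of tiles and writes its left and right colors into an $N$-balanced word. A task cannot store its column number in its name, so it guesses the number once and records it as an initial offset. Complementarity forces all offsets to be distinct and all adjacent colors to match. The full proof is in the appendix. ∎

**The Dichotomy.** Theorems 2, 5, 7 and 8, together with the upper bounds in Section 2, give our main result.

**Theorem 9.** *Let $\Sigma$ be a fixed STRIPS action system.*

1. *If $\Sigma$ is tame, then Plan Existence$(\Sigma)$ is solvable in polynomial time on arbitrary hierarchies.*
2. *If $\Sigma$ is wild, then Plan Existence$(\Sigma)$ is NP-complete on primitive networks, NEXPTIME-complete on acyclic hierarchies, EXPSPACE-complete on tail-recursive hierarchies, and undecidable on arbitrary hierarchies.*

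*Moreover, for any class of STRIPS action systems, there is an algorithm deciding all Plan Existence instances over that class if and only if every member of the class is tame.*

The theorem also covers negative preconditions and finite-domain variables. Introducing one proposition per variable–value pair turns such a system into a STRIPS system with the same valid plans.

Brand et al. [2025] also consider two problems in which tasks may be left unexecuted. **State Reachability** asks for a decomposition and a linearization with a valid prefix. **Action Executability** has $s_g=\emptyset$ and asks for a valid prefix that covers a given multiset $S$ of actions.

**Corollary 10.** *On tame systems and arbitrary hierarchies, State Reachability can be solved in time $|\mathcal I|^{O(k)}$, and Action Executability in time $|\mathcal I|^{O(k+|S|)}$. Every wild system can be extended by one action and one proposition so that the four lower bounds of Theorem 9 hold for both problems, with the new proposition as the target or the new action as $S$, respectively.*

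*Proof.* The language $L(\pi)A^*$ is the monomial obtained from $L(\pi)$ by replacing $B_m$ with $A$. Using it in Theorem 5 solves State Reachability. For Action Executability, we enumerate the valid plans $\pi$ of length less than $k+|S|$ that cover $S$. This suffices because Lemma 3 allows us to retain $|S|$ additional positions.

For the lower bounds, add an action that requires $s_g$ and adds a fresh proposition. Place one task with this action after all other tasks of the initial network. It can be executed exactly when the original instance of Plan Existence is a yes-instance. ∎

## 5 A Parameterized Analysis of Tame Systems

The exponent in Theorem 5 grows with the number of states. We show that this cannot be avoided under standard assumptions, even without compound tasks.

**Theorem 11.** *Plan Existence on primitive networks with tame systems is W[1]-hard parameterized by $k$. Unless the Exponential Time Hypothesis fails, it cannot be solved in time $f(k)\cdot|\mathcal I|^{o(k)}$ for any computable $f$.*

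*Proof.* Multicolored Clique asks whether a properly $q$-colored graph has a clique of size $q$. It is W[1]-hard, and under the hypothesis it has no $f(q)\cdot n^{o(q)}$ algorithm [Cygan et al., 2015].

We use the propositions $p_0,\dots,p_q$, $o_0,\dots,o_q$, BEFORE and AFTER. Let $s_0=\{p_0,\dots,p_q,o_0,\text{BEFORE}\}$ and $s_g=\{p_q,\text{AFTER}\}$. The actions are as follows, for $i\in[q]$.

| Action | prec | del | add |
|---|---|---|---|
| $a_i$ | $\{p_{i-1}\}$ | $\emptyset$ | $\{p_i\}$ |
| $b_i$ | $\{o_{i-1}\}$ | $\emptyset$ | $\{o_i\}$ |
| reset | $\{o_q,\text{BEFORE}\}$ | $\{p_1,\dots,p_q,\text{BEFORE}\}$ | $\{\text{AFTER}\}$ |

There are $k=2q+2$ reachable states. Only the reset deletes anything, and it lies on no closed walk, so the system is tame.

For each vertex $w$ of color $i$, create a task $w^-$ with action $a_i$ and a task $w^+$ with action $b_i$. Let $w^-\prec^+u^+$ whenever $w$ and $u$ are distinct and nonadjacent. Add one isolated reset task.

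Given a clique, first execute $w^-$ for all vertices outside it. Then execute the tasks $w^+$ of the clique in order of color, the reset, the tasks $w^-$ of the clique in order of color, and all remaining tasks. This linearization is valid.

Conversely, a valid linearization executes, for each color $i$, a task $u_i^+$ of that color before the reset and a task $w_i^-$ of that color after it. So for all $i$ and $j$, the vertices $w_i$ and $u_j$ are equal or adjacent. As the coloring is proper, $w_i=u_i$. Hence these vertices form a clique. ∎

## 6 Concluding Remarks

One condition on the closed walks of the state space determines the complexity of Plan Existence for every fixed STRIPS system, on each of four standard classes of hierarchies. If no proposition is both deleted and required on such a walk, polynomial time needs no restriction on the networks. Otherwise, each of the four classes is as hard as it is with arbitrary propositional actions.

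Our proofs use the absence of conditional effects, and the criterion does not extend to them. For example, if $a$ toggles a proposition that holds initially and is required by $b$ and by the goal, then the valid plans are $(aa+b)^*$. For this language, collections of chains are tractable [Amarilli and Paperman, 2018, Proposition 4.6].

We have not classified Plan Verification, nor State Reachability and Action Executability without the extra action of Corollary 10. It also remains open whether the token and clock cases differ in complexity on the Ackermann-complete fragments of Dekker and Behnke [2024].

## A Appendix: Proof Details

**Proof of Theorem 2.** Membership in NP is clear. In both cases of Lemma 1, we output a framed network and use Observation 1.

*Token case.* Shuffle Product asks whether a word $u$ is an interleaving of words $c_1,\dots,c_w$. It is NP-hard over a two-letter alphabet [Warmuth and Haussler, 1984], and it is also the starting point of Brand et al. [2025]. We take the alphabet to be $\{1,2\}$. We may assume that each letter occurs equally often in $u$ and in $c_1\cdots c_w$.

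Replace each letter $e$ of $u$ by $z^ev^e$, and each letter $e$ of each $c_i$ by $v^ez^e$. Output the framed network of the resulting plans. If $u$ is an interleaving of the words $c_i$, then executing matched letters together yields a closed walk at $s$ by (T2).

Conversely, take a near-valid interleaving. Let the *height* of a chain be the weight of its executed prefix. By Observation 2(a), the heights always sum to a value in $[-\varepsilon,\varepsilon]$. The chains of $c_1,\dots,c_w$ have nonnegative heights, and each letter $e$ on them produces one peak, of height $e$. There are $|u|$ peaks in total.

Let $t_0$ be the initial moment, and let $t_n$ be the moment at which the chain of $u$ completes its $n$-th letter $u[n]$. At each of these moments, the other chains have total height at most $\varepsilon$. At some moment between $t_{n-1}$ and $t_n$, they have total height at least $1-\varepsilon$.

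Suppose none of them reaches a peak in this interval. Then each has, throughout the interval, at most the larger of its heights at the two ends. Their total height is then at most $2\varepsilon<1-\varepsilon$, a contradiction.

So each of the $|u|$ intervals contains exactly one peak. The peak in the $n$-th interval has height at most $u[n]+\varepsilon$, and hence at most $u[n]$. The heights of all peaks sum to $\sum_n u[n]$, so equality holds for each $n$. The order of the peaks therefore exhibits $u$ as an interleaving of $c_1,\dots,c_w$.

*Clock case.* Given positive integers $e_1,\dots,e_{3q}$ in unary with sum $qW$, it is NP-hard to decide whether they split into $q$ groups of sum $W$ (3-Partition [Garey and Johnson, 1979]). We use chains of the form job–delay–job, a pattern familiar from scheduling with precedence delays [Wikum et al., 1994]. Let
$$x_0=(0^W1^W)^{2q},\qquad x_i=1^{e_i}\,0^{(2q-1)W}\,1^{e_i}\quad(i\in[3q]).$$
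Output the framed network of $h(x_0),\dots,h(x_{3q})$. We call the $2q$ blocks $0^W$ of $x_0$ *windows*, and the two blocks $1^{e_i}$ the *first* and *second job* of item $i$. The total number of ones is $\tau=4qW=|x_0|$.

Given a partition, we proceed in $4qW$ rounds, one for each letter of $x_0$. The items of group $j$ execute their first jobs one after another during window $j$, and their second jobs during window $q+j$. Exactly $(2q-1)W$ rounds lie between these windows. In each of those rounds, every item of the group executes one $0$. Every round then consists of one copy of $v$ and some copies of $z$, so (C2) yields a closed walk at $s$.

Conversely, take a near-valid interleaving, and let $j\in[q]$. Let $t_j$ be the moment at which $x_0$ completes window $q+j$. Let $S_j$ be the set of items whose second job has begun by $t_j$, and let $e(S_j)=\sum_{i\in S_j}e_i$.

By Observation 2(b), the clock at $t_j$ is within $\varepsilon$ of $(2q+2j-1)W$. The chain of $x_0$ has contributed $(q+j-1)W$ to it, and all first jobs together at most $qW$. So the second jobs have contributed at least $jW-\varepsilon$, which gives $e(S_j)\ge jW$.

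Each item in $S_j$ has executed all its zeros by $t_j$. By (C3), it finished its first job when the clock was at most
$$(2q+2j-1)W+\varepsilon-\big((2q-1)W-\varepsilon\big)=2jW+2\varepsilon.$$
Moreover, $x_0$ completes its first $2jW$ letters, which include $jW$ ones, when the clock is at most $2jW+\varepsilon$. Reading the clock at the latest of these moments gives $e(S_j)+jW\le2jW+2\varepsilon$.

Hence $e(S_j)=jW$ for all $j$. Since $S_1\subseteq\dots\subseteq S_q$, the set $S_1$ and the successive differences form the required partition. ∎

**Proof of Theorem 8.** A *tile* has a left, right, top and bottom color. A *tiling* of a rectangle has matching colors on all shared sides, the color white on the whole boundary, and a given *seed* tile in the top left corner. Given a set of tiles, a seed and $n\ge2$ in unary, let $N=2^n$. It is NEXPTIME-hard to decide whether the $N\times N$ square has a tiling. It is EXPSPACE-hard to decide whether some rectangle with $N$ columns and any positive number of rows has one [van Emde Boas, 1997; Schwarzentruber, 2019, Theorems 3 and 5]. We call these the *square* and the *corridor* variant. We may assume that the seed is white on its top and left sides.

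As in the lower bounds of Alford et al. [2015], repeated doubling will provide exponentially many tasks and exponentially long delays.

*Encoding.* Let the colors be $1,\dots,\kappa$. Encode a color $g$ by $E(g)=(01)^{g-1}\,10\,(01)^{\kappa-g}$, and let $\bar E(g)$ be its bitwise complement. For a tile $t$, let $\beta(t)=\bar E(\mathrm{left}(t))\,E(\mathrm{right}(t))$, and define
$$
\begin{aligned}
\rho_1(t)&=1^{\kappa}\;E(\mathrm{right}(t))\;0^{2\kappa N-3\kappa},\\
\rho_i(t)&=0^{\kappa+2\kappa(i-2)}\;\beta(t)\;0^{2\kappa(N-1-i)+\kappa}\qquad(1<i<N),\\
\rho_N(t)&=0^{2\kappa N-3\kappa}\;\bar E(\mathrm{left}(t))\;1^{\kappa}.
\end{aligned}
$$
Each of these words has length $2\kappa N$ and contains $2\kappa$ ones, so it is $N$-balanced. We view it as a *row* consisting of $N-1$ *fields* of length $2\kappa$ between two margins of length $\kappa$. The word $\rho_i(t)$ writes $\bar E(\mathrm{left}(t))$ into field $i-1$ and $E(\mathrm{right}(t))$ into field $i$, where these fields exist.

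A *column* is a nonempty sequence $t_1,\dots,t_H$ of vertically matching tiles that is white at its top and bottom. In the square variant, we require $H=N$. Let $L_i$ be the set of words $\rho_i(t_1)\cdots\rho_i(t_H)$ over all columns. For $L_1$, we also require that $t_1$ is the seed and that all left colors are white. For $L_N$, we require that all right colors are white. Let $L=L_2\cup\dots\cup L_{N-1}$.

*Claim.* A tiling exists if and only if one can choose $N$ complementary words, one from $L_1$, one from $L_N$, and $N-2$ from $L$.

Given a tiling, encode its $i$-th column by $\rho_i$. Each margin is then filled by exactly one word, and each field by a pair $E(g),\bar E(g)$. So the words are complementary.

Conversely, take complementary words, and let $n_i$ be the number of them that were produced using $\rho_i$. Field $i$ of the first row has length $2\kappa$ and receives $\kappa(n_i+n_{i+1})$ ones. So $n_i+n_{i+1}=2$, and $n_1=1$ implies $n_i=1$ for all $i$. The words have equal length, so their columns have equal height. In each row, field $i$ receives only $E(g)$ from column $i$ and $\bar E(g')$ from column $i+1$. Complementarity forces $g=g'$. Hence the columns form a tiling, which proves the claim.

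*Grammars.* Let $\gamma=0^{2\kappa(N-2)}$. The language $L$ consists of the words
$$0^{\kappa}\,0^{2\kappa a}\ \beta(t_1)\,\gamma\,\beta(t_2)\,\gamma\cdots\gamma\,\beta(t_H)\ 0^{2\kappa b}\,0^{\kappa},$$
where $t_1,\dots,t_H$ is a column, $a,b\ge0$ and $a+b=N-3$. In the productions below, each long block of zeros abbreviates a nonterminal that derives it through an acyclic grammar of polynomial size.

The offsets are generated by $S\to0^\kappa X_{N-2}\,0^\kappa$ and, for $m\ge2$,
$$X_m\to X_{\lceil m/2\rceil}\,0^{2\kappa\lfloor m/2\rfloor}\ \mid\ 0^{2\kappa\lceil m/2\rceil}\,X_{\lfloor m/2\rfloor}.$$
By induction, $X_m$ leads exactly to the forms $0^{2\kappa a}X_1\,0^{2\kappa b}$ with $a+b=m-1$. Only $O(n)$ indices $m$ occur.

In the square variant, we add $X_1\to Y^n_{\mathrm{white},\mathrm{white}}$ and
$$Y^0_{\mathrm{top}(t),\mathrm{bottom}(t)}\to\beta(t),\qquad Y^{j}_{g,g'}\to Y^{j-1}_{g,g''}\ \gamma\ Y^{j-1}_{g'',g'}$$
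for all tiles $t$, colors $g,g',g''$ and $j\in[n]$. This grammar is acyclic.

In the corridor variant, we instead add $X_1\to Y_{\mathrm{white}}$ and, for each tile $t$,
$$Y_{\mathrm{top}(t)}\to\beta(t)\ \gamma\ Y_{\mathrm{bottom}(t)}.$$
If the bottom of $t$ is white, we also add $Y_{\mathrm{top}(t)}\to\beta(t)$. Giving all $Y_g$ the same rank shows that this grammar is tail-recursive.

Grammars for $L_1$ and $L_N$ use separate copies of the $Y$-productions. They take $\rho_1$ or $\rho_N$ in place of $\beta$, the empty word in place of $\gamma$, and only tiles with a white left or right side, respectively. To enforce the seed in $L_1$, we add a copy of the seed with a fresh top color and start from that color.

*The hierarchy.* Let $S_1$ and $S_N$ be the start symbols for $L_1$ and $L_N$. Translate the three grammars into methods using $h_N$. Let a name $P_1$ decompose into $S$. For $m\ge2$, let $P_m$ decompose into two unordered tasks $P_{\lceil m/2\rceil}$ and $P_{\lfloor m/2\rfloor}$. The initial network consists of the chain $y_0S_1y_1$ and two isolated tasks $S_N$ and $P_{N-2}$. Again, only $O(n)$ indices $m$ are needed.

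The construction takes polynomial time. The hierarchy is acyclic in the square variant and tail-recursive in the corridor variant. The primitive decompositions of the initial network are exactly the framed networks of the $h_N$-images of one word from $L_1$, one from $L_N$, and $N-2$ from $L$. By Lemma 6 and the claim, we have a yes-instance if and only if a tiling exists. ∎
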